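# A Short Proof of the Variance Bound for Local Linear Regression With Enclosing Neighborhoods

Claude

*Autonomous unpublished manuscript*

*Abstract*—Gupta, Garcia, and Chin showed that if a test point lies in the convex hull of its neighbors, and the measurement noise is independent and identically distributed with finite variance, then the local linear regression estimate has at most the variance of the noise. This paper proves their theorem by running the regression on its own weights. The proof is one chain of scalar inequalities and uses no matrices. It needs only uncorrelated measurements of equal finite variance, and it extends to ridge regression. A short, self-contained proof is also given for their second theorem: for independent samples from a distribution on $\mathbb{R}^d$ that is symmetric about the test point and gives no mass to hyperplanes through it, the expected size of the *enclosing k-NN* neighborhood tends to $2d+1$.

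*Index Terms*—Convex hull, enclosing neighborhood, estimation variance, linear regression, ridge regression.

LOCAL linear regression estimates a function at a test point by fitting a hyperplane to nearby measurements. When the neighbors all lie to one side of the test point, the fit can greatly amplify the noise. The main theorem of Gupta, Garcia, and Chin [1, Theorem 1] states that the variance is not amplified when the convex hull of the neighbors contains the test point. On this basis they introduced *enclosing neighborhoods* and applied them to printer color management.

We prove that theorem by a substitution. The estimate is a weighted sum of the measurements, so its variance is the noise variance times the sum $s$ of the squared weights. If the weights themselves are supplied as the measurements, the estimate equals $s$, and so the fitted value at some enclosing neighbor is at least $s$. A squared fitted value cannot exceed the sum of the squared measurements, which is again $s$. Hence $s^2\le s$.

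Section I derives the two facts about least squares that this argument uses. Section II reviews the earlier arguments and states the theorem and an extension. Section III treats the size of the neighborhoods, and Section IV discusses what has been simplified. The proofs are in the appendices and depend on none of the cited results.

## I. LOCAL LINEAR REGRESSION

Fix a test point $g\in\mathbb{R}^d$, where $d\ge1$, and a neighborhood $\mathcal{J}_g$ consisting of points $x_1,\dots,x_n\in\mathbb{R}^d$. Repeated points are allowed. A *fit* of the data $y\in\mathbb{R}^n$ is an affine function $h(x)=\beta^Tx+\beta_0$ that minimizes

$$\sum_j \big(y_j-h(x_j)\big)^2. \tag{1}$$

This nonnegative quadratic attains its minimum exactly where its derivative vanishes, that is, where

$$\sum_j \big(y_j-h(x_j)\big)\,p(x_j)=0\quad\text{for every affine } p. \tag{2}$$

Taking $p=h$ gives $\sum_j y_j^2=\sum_j h(x_j)^2+\sum_j (y_j-h(x_j))^2$, and therefore

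$$\sum_j h(x_j)^2\le\sum_j y_j^2. \tag{3}$$

The estimate at $g$ is $\hat f(g)=h(g)$. For $g\in\operatorname{conv}(\mathcal{J}_g)$, this value is unambiguous even if the fit is not unique. Indeed, by (2) the difference of two fits of $y$ is a fit of zero, so by (3) it vanishes at every neighbor, and hence at $g$. Since (2) is linear in the pair $(y,h)$, the estimate is linear in the data:

$$\hat f(g)=\sum_j w_jy_j\quad\text{for every } y\in\mathbb{R}^n, \tag{4}$$

with weights $w_j$ that depend only on $g$ and the neighbors. No formula for the weights will be needed.

Ridge regression [2], which is used in the experiments of [1], adds a penalty $\lambda\beta^T\beta$ to (1), where $\lambda\ge0$ is fixed.

## II. ENCLOSING NEIGHBORHOODS

The proof of the variance bound in [1] solves (2) by inverting a Gram matrix, computes the covariance matrix of the coefficients, and writes the variance as a quadratic form. It then uses the minimum-norm property of the pseudo-inverse to bound that form in terms of a vector $v$ of convex weights with $g=\sum_jv_jx_j$.

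Classical regression theory offers shorter routes. The closest earlier result we know is Cook's observation that the prediction variance anywhere in the convex hull of a design is at most its largest value at a design point [3]. The bound then follows because the hat matrix $H$, which maps data to fitted values, is symmetric and idempotent and so has diagonal entries at most one [4]. Alternatively, the Gauss–Markov theorem [5] compares $\hat f(g)$ with the interpolant $v^Ty$, although this leaves the main step to that theorem.

The shortest form of these arguments known to us is the following *projection argument*. Write $\hat f(g)=v^THy$, prove that $H$ is symmetric so that $w=Hv$, and conclude that $\|w\|_2\le\|v\|_2\le1$.

The proof given here does not identify $w$ or compare it with a second weight vector.

*Theorem 1:* Let $x_1,\dots,x_n\in\mathbb{R}^d$ and $g\in\operatorname{conv}(\mathcal{J}_g)$ be fixed. Let the measurements $y_1,\dots,y_n$ be uncorrelated, each with finite variance $\sigma^2$. Then the least-squares estimate satisfies

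$$E\Big[\big(\hat f(g)-E[\hat f(g)]\big)^2\Big]\le\sigma^2 .$$

Appendix A contains the proof. In [1], the points are random and in general position, the measurements are $y_j=a^Tx_j+a_0+\omega_j$ with independent and identically distributed noise, and the expectations are over the noise alone. That statement follows by applying Theorem 1 to each realization of the points. Neither general position nor the linear trend is required.

The same proof gives a smaller bound when the test point is enclosed more deeply, in the sense of Tukey's half-space depth [6]. It also allows a ridge penalty.

*Proposition 1:* In the setting of Theorem 1, suppose that every closed half-space containing $g$ contains at least $m\ge1$ of the neighbors. Then, for each fixed $\lambda\ge0$, the ridge estimate at $g$ has variance at most $\sigma^2/m$.

The two changes to the proof are given in Appendix B. One may always take $m=1$, and equality holds when the neighborhood consists of $m$ copies of $g$. For $\lambda=0$ and neighbors that do not lie in a hyperplane, the bound can also be deduced from the relation between leverage and Mahalanobis distance [5] and the one-sided Chebyshev inequality [7].

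## III. SIZES OF ENCLOSING NEIGHBORHOODS

In this section, $n$ is the size of the whole training set. Order the samples by distance from $g$, breaking ties by index. The *enclosing k-NN* neighborhood of [1] consists of the first $k^*$ samples, where $k^*$ is the least $k\ge1$ for which the convex hull of the first $k$ samples is as close to $g$ as the convex hull of all $n$.

The expectation of $k^*$ is found in [1] by summing binomial series derived from Wendel's formula for the probability that symmetric random points enclose the origin [8]. That formula rests on Schläfli's count of the regions cut out by hyperplanes; see [9] for an exposition. The summation can be shortened by recognizing a coin-tossing distribution in the formula, as Wendel did and as Cover did for linear classifiers [10]. Recently, Kabluchko and Tarasov reproved the formula by a deformation argument, and gave geometric derivations and probabilistic interpretations of recurrences for such probabilities [11].

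Our proof needs neither the formula nor the count of regions. It shows that the nearest neighbor acts as a fair coin: depending on its orientation, it can either be discarded or be used to lower the dimension by one. Reaching dimension zero takes $2d$ neighbors on average, and one more completes the enclosure.

*Theorem 2:* Let $n$ training samples be drawn independently from a fixed distribution on $\mathbb{R}^d$ that is invariant under $x\mapsto 2g-x$ and gives probability zero to every hyperplane through $g$. Then $E[k^*]\to2d+1$ as $n\to\infty$.

Appendix C contains the proof. The hypotheses hold for uniform sampling from a sphere or ball centered at $g$, or from any region of finite positive volume that is symmetric about $g$. The hyperplane condition is implicit in the use of Wendel's formula in [1, Theorem 2]. It cannot simply be omitted, because uniform samples from a segment centered at $g$ give the limit $3$ in every dimension.

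## IV. DISCUSSION

The proof of Theorem 1 uses the linearity (4), the inequality (3), and the fact that an average does not exceed its largest term. It removes the matrix inverse, the covariance calculation, the rank argument, and the pseudo-inverse from the proof in [1].

The saving over the projection argument is smaller, since that argument is already short. It too needs (3) and (4), but it also needs the symmetry of $H$, the identity $w=Hv$, and a bound on $\|v\|_2$. The substitution $y=w$ replaces those steps. Because no convex weights have to be chosen, Proposition 1 then follows by counting terms.

Both proofs draw on older ideas. Evaluating a linear functional at its own coefficient vector is the standard way to find its norm, and in this sense Appendix A is dual to the projection argument. The same duality underlies the extremal description of leverage by Christoffel functions [12], [13]. In Appendix C, the alternative between discarding a point and projecting along it is the one behind Schläfli's recurrence. We apply it to the nearest neighbor and directly to the neighborhood size, so that no formula has to be derived and then summed.

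## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* The measurements are uncorrelated, so by (4) the variance of $\hat f(g)$ is $\sigma^2s$, where $s=\sum_jw_j^2$.

Let $h$ be a fit of the data $(w_1,\dots,w_n)$. By (4), $h(g)=s$. Because $h$ is affine and $g\in\operatorname{conv}(\mathcal{J}_g)$, some neighbor has $h(x_i)\ge h(g)=s\ge0$. Then (3) gives

$$s^2\le h(x_i)^2\le\sum_jw_j^2=s,$$

so $s\le1$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

*Proof:* With the penalty, the right side of (2) becomes $\lambda\beta^T\nabla p$. These equations are still linear in $(y,h)$, and $p=h$ now gives

$$\sum_jy_j^2=\sum_jh(x_j)^2+\sum_j\big(y_j-h(x_j)\big)^2+2\lambda\beta^T\beta .$$

Thus (3) and (4) hold as in Section I.

Define $s$ and $h$ as in Appendix A, using ridge fits. The set $\{x: h(x)\ge h(g)\}$ is either a closed half-space containing $g$ or all of $\mathbb{R}^d$. Hence at least $m$ neighbors satisfy $h(x_i)\ge s$, and (3) gives $ms^2\le s$. The variance $\sigma^2s$ is therefore at most $\sigma^2/m$. ∎

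## APPENDIX C
## PROOF OF THEOREM 2

Take $g=0$. Let $K(z_1,\dots,z_n)$ be the least $k$ for which $0\in\operatorname{conv}(z_1,\dots,z_k)$, or $n$ if there is no such $k$. In particular, $K=0$ for the empty sequence. We first determine the effect of reflecting the first point.

*Lemma:* Let $z_1\ne0$, and let $\pi$ be the orthogonal projection onto $z_1^\perp$. The two numbers $K(\pm z_1,z_2,\dots,z_n)$ are, in some order,

$$1+K(\pi z_2,\dots,\pi z_n)\quad\text{and}\quad 1+K(z_2,\dots,z_n). \tag{5}$$

*Proof of Lemma:* Let $C_k=\operatorname{conv}(z_2,\dots,z_k)$, with $C_1$ empty. The hull of $z_1$ and $C_k$ contains $0$ exactly when $C_k$ meets the ray $\{-tz_1:t\ge0\}$. The same holds for $-z_1$ and the opposite ray. So the two numbers are the first indices at which the increasing sets $C_k$ meet these two rays, with all indices capped at $n$.

The smaller is the first index at which $C_k$ meets either ray, which means $0\in\pi C_k$. The larger is the first at which $C_k$ meets both rays, which by convexity means $0\in C_k$. Since $C_k$ is generated by $k-1$ points, these indices are the numbers in (5). ∎

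*Proof of Theorem 2:* Let $T_d$ be the number of tosses of a fair coin needed to obtain $d$ heads, so that $T_0=0$ and $E[T_d]=2d$. Call vectors in a $d$-dimensional Euclidean space *generic* if every selection of at most $d$ of them is linearly independent. We claim that, for fixed generic $u_1,\dots,u_n$ and independent fair signs $\epsilon_1,\dots,\epsilon_n$,

$$K(\epsilon_1u_1,\dots,\epsilon_nu_n)\ \text{ has the distribution of }\ \min(n,\,1+T_d). \tag{6}$$

If $n=0$ or $d=0$, both sides equal $\min(n,1)$. Otherwise, use induction on $n$. Put $z_1=u_1$ and $z_j=\epsilon_ju_j$ for $j\ge2$. By the lemma, given $\epsilon_2,\dots,\epsilon_n$, the sign $\epsilon_1$ selects each of the two expressions in (5) with probability $1/2$.

The vectors $\pi u_2,\dots,\pi u_n$ are generic in the $(d-1)$-dimensional space $u_1^\perp$. By induction, the two expressions are therefore distributed as $\min(n,2+T_{d-1})$ and $\min(n,2+T_d)$. Conditioning on the first toss shows that $\min(n,1+T_d)$ is the same equal mixture. This proves (6).

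By symmetry, the training samples can be generated as $\epsilon_ju_j$, where the $u_j$ are independent draws from the given distribution and the signs are independent of them. The $u_j$ are almost surely generic, because any fewer than $d$ vectors lie in a hyperplane through $0$. The ordering by distance does not depend on the signs. Conditioning on the $u_j$ and applying (6) thus shows that, for the ordered samples, $K$ is distributed as $\min(n,N)$, where $N=1+T_d$.

Finally, $k^*\le K$ always, and $k^*=K$ whenever $K<n$. Hence

$$E\big[N\,\mathbf{1}_{\{N<n\}}\big]\le E[k^*]\le E[N]=2d+1,$$

and the left side tends to $E[N]$ by monotone convergence. ∎
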